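# Identification of the Generalized Condorcet Winner from Smaller Multi-duels

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Condorcet winner (GCW) among $m$ arms is the most likely winner of every set of $k$ arms that contains it. If it leads by a margin $h$, multi-duels of size $k$ identify it at a cost that scales as $h^{-2}$. We ask how far these multi-duels can be shrunk. We assume that outcomes come from an arbitrary distribution over rankings, that $h$ is known, and that a query holds at most $q$ arms, with $q/k$ bounded away from $0$ and $1$. For small $h$ with $\ln^3(1/h)\le k$, we prove that the minimax sample complexity is, up to logarithmic factors,
$$h^{-\alpha}+\frac{m}{(kh)^{\alpha}}+\frac m{kh}.$$
The exponent is $\alpha=\pi/\arcsin\frac{q(2m-k)}{k(2m-q)}$ if a query reveals its winner, and $\alpha=\max\{2,\frac{2k(m-q)}{q(2m-k)}\}$ if it reveals its ranking. With winner feedback, every constant-factor reduction of the query size therefore raises the exponent above $2$. With ranking feedback, the exponent stays at $2$ down to $q=k/2$ and no further.

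## 1 Introduction

In a multi-dueling bandit problem, a learner repeatedly lets a set of arms compete and observes a random outcome. Haddenhorst, Bengs and Hüllermeier [7] study how to find the generalized Condorcet winner (GCW), the arm that is most likely to win each $k$-set containing it. Suppose that it leads by a known margin $h$ and that every $k$-set has a unique most likely winner. They show that $O(\frac{m}{kh^2}\ln\frac m{k\gamma})$ queries suffice for error probability $\gamma$, and that the factor $h^{-2}$ is necessary already for $m=k$.

The number $k$ has two roles in these results. It defines the arm to be found, and it is the size of every experiment. The roles need not coincide. A shop may want the product that sells best in displays of $k$ items while being able to test only smaller displays. One cannot simply search for the GCW of a smaller size, since that may be a different arm [11].

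We study how far the guarantee of [7] extends to queries of size at most $q<k$. This requires some link between sets of different sizes. We use the general random utility model, in which each outcome is determined by a random ranking with an arbitrary unknown distribution.

For $q/k$ bounded away from $0$ and $1$, and $1\ll\ln(1/h)\ll k$, we determine the exact exponent of $1/h$. The bounds match up to logarithmic factors in all parameters when $\ln^3(1/h)\le k$. For example, if $m\gg k$ and only winners are observed, halving the query size turns $h^{-2}$ into $h^{-6}$. If rankings are observed, the exponent remains $2$. We also show that, for large $k$, identification is impossible at margins $e^{-Ck}$. With winner feedback and one fixed query size in this range, it is impossible even at a constant margin.

Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Section 4 introduces two tools. Sections 5 and 6 contain the lower and upper bounds, whose proofs are in the appendices.

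## 2 Related Work

Agarwal et al. [1] require the GCW to be best in sets of every admissible size, so that small queries can identify it directly. The same is possible under the Plackett–Luce (PL) model, for which Saha and Gopalan [15] analyze winner and top-$r$ feedback. Our question arises from the fixed-size definition in [7], which corresponds to the $k$-winner of Meyers et al. [11].

The closest results on small queries concern identifiability. Halpern et al. [8] show that the plurality winner, which is the GCW for $k=m$, is not determined by the ranking distributions on proper subsets. Their example has an exponentially small score difference. It orders two candidates according to the parity of the number of candidates ahead of them, and our Lemma 5.3 adapts this pattern. Chierichetti et al. [3] show that exact winner distributions on sets of size up to $\Theta(\sqrt m)$ are necessary and sufficient to predict all winner distributions to small constant error, and they derive learning algorithms from this. To our knowledge, matching sample complexity bounds for $q<k$ were not known, even for the plurality winner.

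Both exponents have relatives in other problems. Polyanskiy et al. [13], building on [12], find the exponent $2\max\{1,\epsilon/(1-\epsilon)\}$ for population recovery with erasure probability $\epsilon$; see also [5]. This equals our ranking exponent for $m=k$ and $\epsilon=1-q/m$. The limit $m/k\to\infty$ matches the exponent of the unseen species problem [14]. From [12, 13] we take the combination of linear programming duality with the maximum principle on tangent discs, and the use of exponential test functions. Brown and Grabovsky [2] obtain an arcsine exponent for extrapolating completely monotone functions, which is the analytic counterpart of winner feedback as $m/k\to\infty$.

These results do not treat adaptive subset queries, a hard limit on the query size, or the search among $m$ arms. We handle these by turning analytic functions into bounded perturbations of PL models, and by extrapolating for a whole block of arms at once.

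## 3 GCW Identification with Small Queries

### 3.1 Ranking Models and the GCW

Let $2\le q<k\le m$. A *ranking model* is a distribution $\mu$ over the total orders of $[m]$. Write $\mathbf P(i|S)$ for the probability that $i$ precedes all other arms of $S$. An arm $i^*$ is a *GCW with margin $h$* if
$$\mathbf P(i^*|S)\ge \mathbf P(j|S)+h\qquad\text{whenever } |S|=k,\ i^*\in S,\ j\in S\setminus\{i^*\}.$$
Let $RM(h)$ be the set of ranking models that have such an arm.

A PL model draws the arms one after another, with probabilities proportional to fixed positive weights. Its restriction to a subset is the PL model with the same weights. We call $\mu$ *near-PL* if its density with respect to some PL model takes values in $[1/2,3/2]$.

### 3.2 Problem Formulation

An algorithm $\mathcal A$ knows $m,k,q,h,\gamma$ and may be randomized. In each step it adaptively chooses a set $S$ with $2\le|S|\le q$, and a fresh ranking is drawn from $\mu$. Under feedback $F=\mathrm{win}$, it sees the first arm of $S$. Under $F=\mathrm{rank}$, it sees the order of all arms of $S$. Let $T^{\mathcal A}$ be its number of queries.

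**Definition 3.1.** An algorithm is a *solution* if, for every $\mu\in RM(h)$, it stops almost surely and returns the GCW with probability at least $1-\gamma$. The minimax sample complexity is
$$T_F^*=\inf_{\text{solutions }\mathcal A}\ \sup_{\mu\in RM(h)}\mathbb E_\mu[T^{\mathcal A}].$$

### 3.3 Overview of Results

Fix $\rho\in(0,1/2)$ and put $L=\ln(1/h)$. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. Unless stated otherwise, we assume
$$\rho k\le q\le(1-\rho)k,\qquad L_0\le L\le k/L_0,\qquad 0<\gamma\le1/4,\tag{A}$$
where $L_0=L_0(\rho)$ is sufficiently large. Define
$$\alpha_{\rm win}=\frac{\pi}{\arcsin\frac{q(2m-k)}{k(2m-q)}},\qquad \alpha_{\rm rank}=\max\Big\{2,\frac{2k(m-q)}{q(2m-k)}\Big\}.$$
We write $\alpha=\alpha_F$ and $\omega=2/\alpha$.

**Theorem 3.2.** *Assume (A), and let $\mathcal N=h^{-\alpha}+m(kh)^{-\alpha}+m/(kh)$. For both kinds of feedback,*
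$$c\,L^{-\alpha}\,\mathcal N\ln\frac1\gamma\ \le\ T_F^*\ \le\ C\,L^{\alpha}e^{C\sqrt{L^3/k}}\,\mathcal N\ln\frac m\gamma .$$

The two sides differ by logarithmic factors when $L^3\le k$. If $m=O(k)$ and $\gamma$ is fixed, they give $T_F^*=h^{-\alpha+o(1)}$ throughout the range $\ln\ln k\ll L\ll k$. Under (A) we always have $\alpha_{\rm win}>2$, whereas $\alpha_{\rm rank}=2$ exactly when $q\ge k/2$.

Table 1: The exponent of $1/h$.

| $q/k$ | win, $m=k$ | win, $m/k\to\infty$ | rank, $m=k$ | rank, $m/k\to\infty$ |
|---|---|---|---|---|
| $3/4$ | 4.88 | 3.70 | 2 | 2 |
| $1/2$ | 9.24 | 6 | 2 | 2 |
| $1/4$ | 21.92 | 12.43 | 6 | 4 |

## 4 Prerequisites

The first tool describes subsampling. Suppose that $j$ of $n$ arms precede a given arm. A uniformly random $s$-subset of the $n$ arms contains exactly $r$ of these with probability
$$H_{n,s}(r|j)=\binom jr\binom{n-j}{s-r}\Big/\binom ns .$$

The second tool describes extrapolation. We will treat the set size as a complex variable. Winner feedback then gives information on a segment, and ranking feedback gives information on a disc. For $0<Q<n$, let
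$$D_n=\{z:|z-n|<n\},\qquad E_{\rm win}=[0,Q],\qquad E_{\rm rank}=\overline{D_Q}.$$
The map $u_n(z)=\frac1z-\frac1{2n}$ sends $D_n$ onto the right half-plane. For $z\in D_n$, put
$$\omega_{\rm win}(n,Q,z)=\frac2\pi\operatorname{Re}\arcsin\frac{u_n(z)}{u_n(Q)},\qquad \omega_{\rm rank}(n,Q,z)=\min\Big\{1,\operatorname{Re}\frac{u_n(z)}{u_n(2Q)}\Big\}.\tag1$$
Substitution gives $\omega_F(m,q,k)=\omega$.

**Lemma 4.1.**

*(i) Let $\lambda\ge0$, and let $G$ be a polynomial with $|G|\le1$ on $D_n$ and $|G|\le e^{-\lambda}$ on $E_F$. Then $|G(z)|\le e^{-\lambda\omega_F(n,Q,z)}$ on $D_n$.*

*(ii) We have $\omega\ge c$. Suppose that $|n-m|,|Q-q|,|z-k|\le\varepsilon k$ with $\varepsilon\le c$. Then $0<Q<n$ and $z\in D_n$. Moreover, $\omega_F$ and the two quotients in (1) differ by at most $C\varepsilon$ from their values at $(m,q,k)$.*

## 5 Lower Bounds

**Theorem 5.1.** *Under (A), $T_F^*/\ln(1/\gamma)$ is at least each of the following:*

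*(i) $c\,(Lh)^{-\alpha}$;*

*(ii) $c\,m(kh)^{-\alpha}/L$, provided that $kh\le c_0$, where $c_0=c_0(\rho)>0$;*

*(iii) $c\,m/(kh)$.*

*Bounds (i) and (ii) remain valid if the model is known to be near-PL.*

If $kh>c_0$, then $m(kh)^{-\alpha}\le Cm/(kh)$. The theorem therefore implies the lower bound in Theorem 3.2.

In an exact PL model, the GCW wins each pairwise duel with probability at least $(1+h)/2$, so $O(mh^{-2}\ln(m/\gamma))$ duels suffice. A bounded change of density is thus enough to raise the exponent from $2$ to $\alpha$.

### 5.1 From Analytic Functions to Ranking Models

The next two lemmas do not need (A). Consider a PL model with one arm of weight $\theta$ and $s$ arms of weight $1$. Exactly $r$ of the latter precede the former with probability
$$\eta_s^\theta(r)=\frac{\theta}{\theta+s-r}\prod_{i=0}^{r-1}\frac{s-i}{\theta+s-i}.$$
Fix $\sigma\in[12,k/2]$ and write $\eta_s=\eta_s^\sigma$. The discs $K_s=\{z:|z-s|\le s+\sigma\}$ increase with $s$ and lie in $\{\operatorname{Re}z\ge-k/2\}$.

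Call $g$ *admissible* if it is holomorphic near $K_m$, real on the real axis, and satisfies $|g|\le1$ on $K_m$. For such $g$ and integers $0\le r\le s\le m$, define
$$f(z)=\frac{\sigma kz}{(z+k)^3}\,g(z),\qquad a_s(r)=\frac1{2\pi\mathrm i}\oint_{\partial K_s}f(z)\,\frac{\eta_s^{-z}(r)}{z}\,dz.\tag2$$
This is a Nørlund–Rice integral [6], which we read as a mixture of PL models with complex weights.

**Lemma 5.2.** *The numbers $a_s(r)$ are real, and $a_s(0)=f(s)$. For $s\le n\le m$,*
$$\sum_jH_{n,s}(r|j)\,a_n(j)=a_s(r),\qquad \sum_j a_n(j)=0.\tag3$$
*Furthermore,*
$$|a_s(r)|\le\eta_s(r)\max_{K_s}|g|,\qquad |a_s(0)|\le\eta_s(0)\,|g(s)|.\tag4$$

By (4), the numbers $a_s(r)$ can be used to perturb a PL model. By (3), the effect of the perturbation on subsets of every size is known exactly.

**Lemma 5.3.** *Let $g$ be admissible with $g(k-2)>0$. There are near-PL models $\mu_+$ and $\mu_-$ with the following properties.*

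*(i) Their GCWs are $1$ and $2$ respectively, both with margin $\sigma g(k-2)/(32k)$.*

*(ii) Let $S$ be a query, $s=|S\setminus\{1,2\}|$ and $r\ge1$. The Kullback–Leibler divergence between the two laws of the first $\min\{r,|S|\}$ entries of the ranking of $S$ is at most*
$$2\sum_{j=0}^{\min\{r-1,s\}}\frac{a_s(j)^2}{\eta_s(j)}.$$

We now choose $g$ to be small where the learner can observe it and large near $k$.

**Lemma 5.4.** *Assume (A), and let $\sigma=k/L$. There is $c_1=c_1(\rho)\in(0,1]$ such that, for each $\lambda\in[0,L/\omega]$, some admissible $g$ satisfies*
$$\min\{g(k-2),g(k-1)\}\ge c_1e^{-\lambda\omega},\qquad |a_s(r)|\le e^{-\lambda}\eta_s(r)\quad(s\le q).$$
*The last inequality holds for $r=0$ if $F=\mathrm{win}$, and for all $r$ if $F=\mathrm{rank}$.*

### 5.2 Further Consequences

Revealing the top $o(L)$ arms of each query does not lower the exponent of winner feedback.

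**Proposition 5.5.** *Assume (A), $k\ge2L^2$ and $1\le r\le L/4$. If a query reveals only its first $r$ arms in order, the minimax sample complexity is at least $c\,e^{-C\sqrt{rL}}(Lh)^{-\alpha_{\rm win}}\ln(1/\gamma)$.*

The condition $L=O(k)$ in (A) cannot be dropped. Under winner feedback, it is also necessary to allow $\Omega(L)$ different query sizes.

**Proposition 5.6.** *In place of (A), assume $q\le(1-\rho)k$, $k\ge\max\{24,4/\rho\}$ and $\gamma<1/2$. No solution exists in either of the following cases:*

*(i) $h\le\frac1{64}(\rho/6)^{q+1}$, with either kind of feedback;*

*(ii) $h\le\frac1{64}(\rho/6)^{3d}$, with winner feedback and query sizes restricted to a fixed set of $d$ values.*

## 6 Upper Bounds

Put $b=\lfloor k/L\rfloor$, $n=m-b$, $\kappa=k-b$ and $q'=q-b$. By (A), $4\le b\le q/2$. We keep a block $B$ of $b$ arms in the query and add random arms from outside it.

For $i\in B$, let $\nu_i(j)$ be the probability that $i$ is first within $B$ and is preceded by exactly $j$ outside arms. Then $\|\nu_i\|_1=\mathbf P(i|B)$. With $\phi=H_{n,\kappa}(0|\cdot)$, the *score* $v_i=\langle\nu_i,\phi\rangle$ is the average of $\mathbf P(i|S)$ over all $k$-sets $S\supseteq B$. If the GCW is in $B$, its score exceeds all others by at least $h$.

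Define the following symmetric, compact and convex subsets of $\mathbb R^{n+1}$:
$$\Psi_{\rm win}=\Big\{\sum_{s=0}^{q'}x_sH_{n,s}(0|\cdot):\|x\|_1\le1\Big\},\qquad \Psi_{\rm rank}=\Big\{\sum_{r=0}^{q'}x_rH_{n,q'}(r|\cdot):\|x\|_\infty\le1\Big\}.$$
For $\psi\in\Psi_F$ with coefficient vector $x$, a *$\psi$-trial* produces a vector $(Y_i)_{i\in B}$ as follows.

- **Winner feedback.** Choose $s$ with probability $|x_s|$; with the remaining probability, return zero. Query $B$ together with $s$ uniformly chosen outside arms. Set $Y_i=\operatorname{sign}(x_s)$ if $i$ wins, and $Y_i=0$ otherwise.
- **Ranking feedback.** Query $B$ together with $q'$ uniformly chosen outside arms. Set $Y_i=x_r$ if $i$ is first within $B$ and exactly $r$ queried arms precede it. Set $Y_i=0$ for the other arms of $B$.

In both cases,
$$\mathbb EY_i=\langle\nu_i,\psi\rangle,\qquad |Y_i|\le1,\qquad \mathbb EY_i^2\le\mathbf P(i|B).\tag5$$
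To estimate the scores, we approximate $\phi$ by a multiple of some $\psi$.

**Lemma 6.1.** *Assume (A), and let $\Lambda=Ce^{C\sqrt{L^3/k}}$ with $C$ sufficiently large. For each $\beta\in[h/8,1/8]$, there are $\psi\in\Psi_F$ and $W\in[1,\Lambda\beta^{1-\alpha/2}]$ with $\|\phi-W\psi\|_\infty\le\beta$.*

Such a pair can be computed by linear programming. The bounds on the bias and the variance of $WY_i$ are both proportional to $\mathbf P(i|B)$, which is $O(1/b)$ for half of the block. The algorithm therefore compares the arms that seldom win in $B$ and postpones the others. Let $\ell=\ln(14m/\gamma)$.

**Algorithm 1** COMPARE$(B,A,p)$, for $A\subseteq B$ and $p\in[h,1]$

1. Take $(W,\psi)$ from Lemma 6.1 with $\beta=h/(8p)$.
2. Run $\lceil48W^2p\ell/h^2\rceil$ independent $\psi$-trials on $B$.
3. Return an arm $i\in A$ with the largest average of $WY_i$.

**Algorithm 2** EXTRAPOLATION TOURNAMENT

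1. Set $I\leftarrow[m]$ and $p_0\leftarrow\max\{h,4/b\}$.
2. While $|I|>b$:
   - Choose $B\subseteq I$ with $|B|=b$, and query it $\lceil8\ell/p_0\rceil$ times.
   - Let $A$ consist of the $\lceil b/2\rceil$ arms of $B$ with the fewest wins.
   - Remove from $I$ all arms of $A$ except COMPARE$(B,A,p_0)$.
3. Extend $I$ to a set $B$ of size $b$, and return COMPARE$(B,I,1)$.

**Theorem 6.2.** *Under (A), Algorithm 2 is a solution. It never makes more than $CL^\alpha e^{C\sqrt{L^3/k}}\mathcal N\ln(m/\gamma)$ queries.*

This is the upper bound in Theorem 3.2.

## 7 Conclusion

For general ranking models and parameters satisfying (A), we determined the cost of identifying a GCW with multi-duels smaller than those that define it. Under winner feedback, the query size in [7] cannot be reduced by any constant factor without losing the exponent $2$. Under ranking feedback, it can be reduced by exactly a factor of two.

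We have not determined the logarithmic factors, the complexity for $q=o(k)$, or the cost of an unknown margin. It is also open how the exponent changes when the top $\Theta(\ln(1/h))$ arms are revealed.

## References

[1] A. Agarwal, N. Johnson, and S. Agarwal. Choice bandits. *NeurIPS*, 2020.

[2] H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

[3] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[5] A. De, R. O'Donnell, and R. A. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

[6] P. Flajolet and R. Sedgewick. Mellin transforms and asymptotics: Finite differences and Rice's integrals. *Theoretical Computer Science*, 144, 1995.

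[7] B. Haddenhorst, V. Bengs, and E. Hüllermeier. Identification of the generalized Condorcet winner in multi-dueling bandits. *NeurIPS*, 2021.

[8] D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.

[9] P. Jacquet and W. Szpankowski. Analytical depoissonization and its applications. *Theoretical Computer Science*, 201, 1998.

[10] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[11] A. Meyers, M. E. Orrison, J. Townsend, S. Wolff, and A. Wu. Generalized Condorcet winners. *Social Choice and Welfare*, 43, 2014.

[12] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[14] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

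[15] A. Saha and A. Gopalan. From PAC to instance-optimal sample complexity in the Plackett–Luce model. *ICML*, 2020.

## A Proof of Lemma 4.1

(i) The function $\omega_F(n,Q,\cdot)$ takes values in $[0,1]$ and is harmonic on $D_n\setminus E_F$. It tends to $0$ on $\partial D_n\setminus\{0\}$. Hence $\ln|G|+\lambda\omega_F$ is subharmonic on $D_n\setminus E_F$, with upper limit at most $0$ at every boundary point. The maximum principle gives the claim there. On $E_F$ it holds by assumption.

(ii) Since $1+\rho\le k/q\le1/\rho$ and $k\le m$,
$$\tfrac12\le ku_m(k)\le1,\qquad ku_m(k)+\rho\le ku_m(q)\le\tfrac1\rho,\qquad \tfrac\rho2\le ku_m(2q)\le\tfrac1{2\rho}.$$
This gives $\omega\ge c$. The perturbation changes each of these three quantities by at most $C\varepsilon$. For small $\varepsilon$ their real parts stay positive, so $0<Q<n$ and $z\in D_n$, and the quotients change by at most $C\varepsilon$. Finally, $u_m(k)/u_m(q)\le1/(1+\rho)$, and $\arcsin$ is Lipschitz on a complex neighborhood of $[0,1/(1+\rho)]$. ∎

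## B Proofs for Section 5

We use $\mathrm{KL}\le\chi^2$ and the following consequence of Lemma 1 and inequality (3) in [10]. Let $\mu,\mu'\in RM(h)$ have full support and different GCWs. Every solution with $\mathbb E_\mu T^{\mathcal A}<\infty$ satisfies
$$\sum_S\mathbb E_\mu[T_S]\,\mathrm{KL}_S(\mu,\mu')\ \ge\ \ln\frac1{2.4\gamma}\ \ge\ \frac13\ln\frac1\gamma\qquad(\gamma\le1/4).\tag6$$
Here $T_S$ counts the queries of $S$, and $\mathrm{KL}_S$ is the divergence between the feedback distributions on $S$.

We also note from (2) that
$$f(x)\ge\frac{\sigma}{16k}\,g(x)\qquad\text{if } x\in\{k-2,k-1\}\text{ and } g(x)\geq 0.\tag7$$

**Proof of Lemma 5.2.** The rational function $\eta_s^{-z}(r)/z$ has simple poles at $s-r,\dots,s$, with real residues, and no other poles. Thus $a_s(r)$ is real, and the contour in (2) may be replaced by $\partial K_n$ for $s\le n\le m$. For $r=0$ the function is $1/(z-s)$, so $a_s(0)=f(s)$.

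For $\theta>0$, restricting a PL model to a random subset shows that
$$\sum_jH_{n,s}(r|j)\,\eta_n^\theta(j)=\eta_s^\theta(r).$$
Both sides are rational in $\theta$, so the identity also holds for $\theta=-z$ with $z\in\partial K_n$. Integration gives the first identity in (3). The second is its case $s=0$, because $f(0)=0$.

On $\partial K_s$ we have $|s-i-z|\ge s+\sigma-i$, and therefore $|\eta_s^{-z}(r)/z|\le\eta_s(r)/\sigma$. On $K_m$ we have $|z|\le|z+k|$, and therefore
$$|f(z)|\le\sigma k\,|g(z)|/|z+k|^2.\tag8$$
The Poisson integral gives
$$\frac1{2\pi}\oint_{\partial K_s}\frac{|dz|}{|z+k|^2}=\frac{s+\sigma}{(k-\sigma)(2s+k+\sigma)}\le\frac1k .$$
These three estimates prove the first bound in (4). The second follows from $\sigma ks/(s+k)^3\le\sigma/(s+\sigma)=\eta_s(0)$. ∎

**Proof of Lemma 5.3.** Start with the PL model in which arms $1$ and $2$ have weight $\sigma/2$ and the other $n=m-2$ arms have weight $1$. Let $J$ count the arms that precede both $1$ and $2$. Let $\xi=1$ if $1$ precedes $2$, and $\xi=-1$ otherwise. Then $J\sim\eta_n$, and $\xi$ is an independent uniform sign. Define $\mu_\pm$ by the densities
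$$1\pm\frac{\xi\,a_n(J)}{2\eta_n(J)}.$$
They have mean $1$ and, by (4), lie in $[1/2,3/2]$.

Given $(J,\xi)$, both models generate the ranking in the same way. It begins with a uniformly random list of $J$ arms of weight $1$. Next comes the arm indicated by $\xi$, followed by a PL ranking of the rest.

Fix $U\subseteq[m]\setminus\{1,2\}$ with $|U|=s$. The ranking of $U\cup\{1,2\}$ has the same description, with an initial list of length $R\sim H_{n,s}(\cdot|J)$. In particular, its law given $(R,\xi)$ is the same in both models. By (3),
$$\mu_\pm(R=j,\ \xi=x)=\tfrac12\eta_s(j)\pm\tfrac14x\,a_s(j).\tag9$$

(i) Consider $\mu_+$ and a $k$-set $S\ni1$. If $2\in S$, then (9) and (7) give
$$\mathbf P(1|S)-\mathbf P(2|S)=\tfrac12f(k-2)\ge\frac{\sigma g(k-2)}{32k}.$$
For $j\in S\setminus\{1,2\}$, the density bounds and $\sigma\ge12$ give
$$\mathbf P(1|S)-\mathbf P(j|S)\ge\frac{\sigma/4-3/2}{\sigma+k}\ge\frac\sigma{16k}.$$
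The argument for $\mu_-$ is symmetric.

(ii) Take $U=S\setminus\{1,2\}$. If $R\ge r$, the feedback is a uniformly random list of $r$ arms of $U$, whatever the value of $(R,\xi)$. We may therefore merge all values with $R\ge r$ into one atom, and the feedback is generated from the merged statistic in the same way under both models.

By (9), the merged atom has the same probability in both. Each remaining atom $(j,x)$ has probability at least $\eta_s(j)/4$, and its two probabilities differ by $|a_s(j)|/2$. Data processing and $\mathrm{KL}\le\chi^2$ give the bound. ∎

**Proof of Lemma 5.4.** Let $M=m+2\sigma$ and $Q=q+2\sigma$. Then $K_m+2\sigma\subset D_M$ and $K_q+2\sigma\subset D_Q$. For $x\in\{k-2,k-1\}$, Lemma 4.1(ii) applies to $(M,Q,x+2\sigma)$ with $\varepsilon=2/L$. Since $\lambda/L\le C$, the lower bound on $g(x)$ will follow from
$$g(x)\ge\tfrac12e^{-\lambda(\omega+C/L)}.\tag{10}$$

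*Ranking feedback.* If $\omega=1$, take $g\equiv e^{-\lambda}$. Otherwise, take
$$g(z)=\exp\Big(-\lambda\,\frac{u_M(z+2\sigma)}{u_M(2Q)}\Big).$$
The quotient has real part at least $0$ on $K_m$ and at least $1$ on $K_q$. At $z=x$ it is at most $\omega+C/L$. In both cases $g$ is admissible, satisfies (10), and has modulus at most $e^{-\lambda}$ on $K_q$. Now apply (4).

*Winner feedback.* Take
$$w(z)=\frac{u_M(z+2\sigma)}{u_M(Q)},\qquad g(z)=e^{-\lambda}\cosh\Big(\frac{2\lambda}\pi\arccos w(z)\Big).\tag{11}$$
On the cut $[1,\infty)$, the two boundary values of $\arccos w$ are $\pm\mathrm i\operatorname{arcosh}w$. Since $\cosh$ is even, $\cosh(\frac{2\lambda}\pi\arccos w)$ is continuous across the cut and hence holomorphic in the right half-plane. There $0\le\operatorname{Re}\arccos w\le\pi/2$, so $g$ is admissible.

For $0\le s\le q$ we have $w(s)\ge1$. The argument of $\cosh$ is then imaginary, so $|g(s)|\le e^{-\lambda}$ and (4) applies. Finally, $0<w(x)<1$ and $\frac2\pi\arccos w(x)=1-\omega_{\rm win}(M,Q,x+2\sigma)$, which gives (10). ∎

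**Proof of Theorem 5.1.**

*Part (i).* Define $\lambda$ by $c_1e^{-\lambda\omega}=32Lh$. For large $L_0$ it lies in $[0,L/\omega]$. Lemmas 5.3 and 5.4 give two near-PL models in $RM(h)$ with different GCWs and $\mathrm{KL}_S\le2e^{-2\lambda}$ for every query $S$. Since $e^{2\lambda}=(c_1/(32Lh))^\alpha$, the claim follows from (6).

For the other parts we construct full-support models $\mu_1,\dots,\mu_m\in RM(h)$ such that $\mu_l$ has GCW $l$ and $\mathrm{KL}_S(\mu_1,\mu_l)\le\delta\,\mathbf 1_{\{l\in S\}}$ for $l\ge2$. Summing (6) over $l$ then yields
$$T_F^*\ge\frac{m-1}{3q\delta}\ln\frac1\gamma.\tag{12}$$

*Part (ii).* Put $c_0=c_1/96$, and define $\lambda\in[0,L/\omega]$ by $c_1e^{-\lambda\omega}=96kh$. Take $\sigma=k/L$ and $g$ from Lemma 5.4. Since $\eta_s(j+1)/\eta_s(j)=(s-j)/(\sigma+s-j-1)\le1$, we have
$$\eta_s(j)\le\eta_s(0)\le\frac\sigma{s+1},\qquad\text{and hence}\qquad\sum_j\eta_s(j)^2\le\frac\sigma{s+1}.\tag{13}$$

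Draw a uniformly random ranking, let $J_l$ count the arms preceding $l$, and put $t_l=m\,a_{m-1}(J_l)/(6\sigma)$. By (3), (4) and (13), $\mathbb Et_l=0$ and $|t_l|\le1/6$. Let $\mu_1$ have density $1+t_1$. For $l\ge2$, let $\mu_l$ have density $1+t_1+2t_l$. These models are near-PL. All expectations in this part refer to the uniform ranking.

If $l\notin S$, then $t_l$ is independent of the ranking of $S$ and does not affect its law. Suppose that $l\in S$ and $|S|=s+1$, and let $R$ count the arms of $S$ preceding $l$. The order of $S\setminus\{l\}$ is independent of $(J_l,R)$, so (3) gives
$$\mathbb E[t_l\mid\text{ranking of }S]=\frac{(s+1)\,a_s(R)}{6\sigma}.\tag{14}$$
Thus the term $t_l$ adds $a_s(0)/(6\sigma)$ to $\mathbf P(l|S)$ and subtracts $a_s(0)/(6\sigma s)$ from each other winning probability.

For $|S|=k$, it raises the lead of $l$ over every other arm by
$$\frac{k}{k-1}\cdot\frac{f(k-1)}{6\sigma}\ \ge\ \frac{g(k-1)}{96k}\ \ge\ h,$$
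and it leaves the differences between the other arms unchanged. Hence $\mu_l$ has GCW $l$ with margin $h$, for every $l\in[m]$.

Let $Z$ be the conditional expectation of $t_l$ given the feedback on a query $S\ni l$. All densities are at least $1/2$, so $\mathrm{KL}_S(\mu_1,\mu_l)\le8\,\mathbb EZ^2$. By (14),
$$\mathbb EZ^2=\frac{s+1}{36\sigma^2}\times\begin{cases}\sum_ra_s(r)^2&\text{if }F=\mathrm{rank},\\ (1+1/s)\,a_s(0)^2&\text{if }F=\mathrm{win}.\end{cases}$$
Lemma 5.4 and (13) bound both expressions by $e^{-2\lambda}/(18\sigma)$. We may therefore use $\delta=e^{-2\lambda}/\sigma$ in (12). As $\sigma/q\ge1/L$ and $e^{2\lambda}=(c_0/(kh))^\alpha$, this proves (ii).

*Part (iii).* To draw from $\mu_1$, draw a uniform ranking and move arm $1$ to the front with probability $h$. To draw from $\mu_l$ for $l\ge2$, draw from $\mu_1$ and then move $l$ to the front with probability $2h$. The margins are $h$ and at least $2h-(1-2h)h\ge h$, respectively.

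The two models agree on sets that do not contain $l$. Also $\mu_l\ge(1-2h)\mu_1$, so $\mathrm{KL}_S(\mu_1,\mu_l)\le-\ln(1-2h)\le4h$. Use (12) with $\delta=4h$. ∎

**Proof of Proposition 5.5.** Use the models from Part (i) above for winner feedback, with $g$ as in (11). Put $\delta=r/L\le1/4$, and fix $s\le q$ and $j\le\min\{r-1,s\}$.

The circle $\Gamma=\{|z-s|=\delta(s+\sigma)\}$ lies in $K_s$ and has radius at least $rk/L^2\ge2r$. It may thus replace the contour defining $a_s(j)$. On $\Gamma$ we have $|z+k|\ge(s+k)/2$, and $|s-i-z|\ge\delta(s+\sigma)/2$ for $0\le i\le j$. With (8), this gives
$$|a_s(j)|\le8\,(2/\delta)^j\,\eta_s(j)\max_\Gamma|g|.$$

Since $u_M(s+2\sigma)\ge1/(2(s+2\sigma))$, on $\Gamma$ we have $|w(z)/w(s)-1|\le2\delta/(1-\delta)\le3\delta$. Because $w(s)\ge1$, the value $w=w(z)$ satisfies
$$\cos(\operatorname{Re}\arccos w)=\frac{2\operatorname{Re}w}{|w+1|+|w-1|}\ge\frac{1-3\delta}{1+3\delta}.$$
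Hence $\operatorname{Re}\arccos w\le C\sqrt\delta$ and $\max_\Gamma|g|\le e^{-\lambda+C\lambda\sqrt\delta}$.

Both $\lambda\sqrt\delta$ and $r\ln(2/\delta)$ are at most $C\sqrt{rL}$. By Lemma 5.3, each query therefore has divergence at most $Ce^{-2\lambda+C\sqrt{rL}}$. Now apply (6). ∎

**Proof of Proposition 5.6.** Take $\sigma=k/2$. For $Z\subseteq\{0,\dots,q\}$, let
$$g(z)=\prod_{s\in Z}\frac{z-s}{z+s+k}.$$
Each factor has modulus at most $1$ for $\operatorname{Re}z\ge-k/2$ and is at least $\rho/6$ at $z=k-2$. Lemma 5.3 gives two models with different GCWs and margin $\frac1{64}(\rho/6)^{|Z|}$.

For (i), take $Z=\{0,\dots,q\}$. For $s\le q$, the zeros of $g$ cancel all poles inside the contour in (2), so $a_s\equiv0$. For (ii), let $Z$ consist of $s$, $s-1$ and $s-2$ for each permitted size $s$. Then $a_s(0)=0$ for all $s\in Z$.

In either case, every permitted query has the same feedback distribution in the two models. No algorithm can be correct on both with probability above $1/2$. ∎

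## C Proofs for Section 6

**Proof of Lemma 6.1.** Put $\varepsilon=1/L+\sqrt{L/k}$ and $\omega'=\omega-C_1\varepsilon$, where $C_1=C_1(\rho)$ is fixed in Claim 1. For large $L_0$ we have $\omega'\ge\omega/2$. Let $1\le\lambda\le4L/\omega$, and suppose that $\nu\in\mathbb R^{n+1}$ satisfies
$$\|\nu\|_1\le1,\qquad\max_{\psi\in\Psi_F}\langle\nu,\psi\rangle\le e^{-\lambda}.$$
Define $G(z)=\sum_j\nu(j)(1-z/n)^j$. Then $|G|\le1$ on $D_n$.

**Claim 1.** If $|z-\kappa|\le6\sqrt{k\lambda}$, then $|G(z)|\le2e^{-\lambda\omega'}$.

*Proof.* Write $\nu^{(s)}(r)=\sum_jH_{n,s}(r|j)\nu(j)$. Subsampling contracts the $\ell_1$-norm, so $\|\nu^{(s)}\|_1$ is nondecreasing in $s$ and at most $1$.

Put $Q=q'-2\sqrt{k\lambda}>0$. For $0\le x\le Q$, let $X\sim\mathrm{Bin}(n,x/n)$. Bernstein's inequality gives $\mathbb P(X>q')\le e^{-\lambda}$. A uniform subset of size $X$ contains each element independently with probability $x/n$. Therefore
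$$G(x(1-w))=\mathbb E\sum_r\nu^{(X)}(r)\,w^r.$$

Under winner feedback, $|\nu^{(s)}(0)|\le e^{-\lambda}$ for $s\le q'$, and we take $w=0$. Under ranking feedback, $\|\nu^{(s)}\|_1\le e^{-\lambda}$ for $s\le q'$, and we take $x=Q$ and $|w|\le1$. In both cases, $|G|\le2e^{-\lambda}$ on $E_F$.

The differences $|n-m|$, $|Q-q|$ and $|z-k|$ are at most $C\varepsilon k$. Lemma 4.1, applied to $G/2$, proves the claim for a suitable $C_1$. ■

Claim 1 concerns sets of binomial size. We pass to the exact size $\kappa$ by a saddle-point estimate, as in analytic depoissonization [9].

**Claim 2.** $|\langle\nu,\phi\rangle|\le8e^{-\lambda\omega'}$.

*Proof.* If $\kappa=n$, then $\langle\nu,\phi\rangle=\nu(0)=G(\kappa)$ and Claim 1 applies. Otherwise, put $x=\kappa/n$ and $V=nx(1-x)\le\kappa$, and let $X\sim\mathrm{Bin}(n,x)$. For $\vartheta\in[-\pi,\pi]$, define
$$\chi=1-x+xe^{\mathrm i\vartheta},\qquad y=V|e^{\mathrm i\vartheta}-1|^2,$$
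$$\Phi(\vartheta)=\mathbb E\big[e^{\mathrm i\vartheta X}\nu^{(X)}(0)\big]=\sum_j\nu(j)(1-x)^j\chi^{n-j}.$$
Fourier inversion gives
$$\mathbb P(X=\kappa)\,|\langle\nu,\phi\rangle|\le\frac1{2\pi}\int_{-\pi}^\pi|\Phi(\vartheta)|\,d\vartheta.\tag{15}$$
We have $|\chi|^2=1-y/n$, so $|\chi|^n\le e^{-y/2}$. Also $(1-x)^n\le e^{-\kappa}\le e^{-y/4}$. There are two cases.

- If $y\ge8\lambda$, then $|\Phi|\le\max\{|\chi|,1-x\}^n\le e^{-y/4}\le e^{-y/8}e^{-\lambda}$.
- If $y<8\lambda$, then $|\chi|\ge1/2$ by (A). Here $\Phi=\chi^nG(z)$ with $z=n(1-(1-x)/\chi)$. Since $|z-\kappa|=\sqrt{Vy}/|\chi|\le6\sqrt{k\lambda}$, Claim 1 applies.

In both cases, $|\Phi|\le2e^{-y/8}e^{-\lambda\omega'}$. Since $y\ge4V\vartheta^2/\pi^2$, the right side of (15) is at most $2e^{-\lambda\omega'}\sqrt{\pi/(2V)}$. A binomial variable with integer mean $\kappa\in(0,n)$ and variance $V$ satisfies $\mathbb P(X=\kappa)\ge(8V)^{-1/2}$ [4, Lemma 17.5.1]. The claim follows because $4\sqrt\pi<8$. ■

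Now choose $\lambda=\ln(8/\beta)/\omega'$, which lies in $[1,4L/\omega]$, and put $W=\beta e^\lambda\ge1$. By homogeneity, Claim 2 implies that every $\nu\in\mathbb R^{n+1}$ satisfies
$$\langle\nu,\phi\rangle\le\beta\|\nu\|_1+W\max_{\psi\in\Psi_F}\langle\nu,\psi\rangle.$$
The right side is the support function of the compact convex set $[-\beta,\beta]^{n+1}+W\Psi_F$. Hence $\phi$ belongs to this set.

Finally, $\lambda\le\ln(8/\beta)/\omega+C\varepsilon L$ and $\varepsilon L=1+\sqrt{L^3/k}$. Since $1/\omega=\alpha/2$, we obtain $W\le\Lambda\beta^{1-\alpha/2}$. ∎

**Proof of Theorem 6.2.** Fix $\mu\in RM(h)$ with GCW $i^*$. Each step uses fresh samples, so the following estimates hold conditionally on the past.

**Claim 1.** Suppose that $i^*\in A$ and $\mathbf P(i|B)\le p$ for all $i\in A$. Then COMPARE$(B,A,p)$ returns $i^*$ with probability at least $1-2be^{-\ell}$.

*Proof.* By (5) and Lemma 6.1, $|\mathbb E[WY_i]-v_i|\le\beta p=h/8$ for $i\in A$. Let $N$ be the number of trials. By Bernstein's inequality, the average of $WY_i$ deviates from its mean by more than $h/4$ with probability at most
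$$2\exp\Big(-\frac{Nh^2/16}{2W^2p+Wh/3}\Big)\le2\exp\Big(-\frac{Nh^2}{48W^2p}\Big)\le2e^{-\ell}.$$
Outside these events, all scores in $A$ are estimated to within $3h/8<h/2$. ■

**Claim 2.** In a round of Algorithm 2, all $i\in A$ satisfy $\mathbf P(i|B)\le p_0$ with probability at least $1-be^{-\ell}$.

*Proof.* For each arm of $A$, at least $b/2$ arms of $B$ have at least as many wins. Its winning frequency is therefore at most $2/b\le p_0/2$. By Chernoff's bound, an arm with $\mathbf P(i|B)>p_0$ has such a low frequency with probability at most $e^{-\ell}$. ■

Each round removes $\lceil b/2\rceil-1\ge b/4$ arms, so there are at most $4m/b$ rounds. The GCW can be removed only when it belongs to $A$. The total error probability, including the final call, is therefore at most
$$\frac{4m}b\cdot3be^{-\ell}+2be^{-\ell}\le\gamma.$$

By Lemma 6.1, a call with parameter $p$ uses at most $C\Lambda^2\ell\,p^{\alpha-1}h^{-\alpha}$ queries. A round, including its initial queries of $B$, thus uses at most $C\Lambda^2\ell\,(h^{-1}+b^{1-\alpha}h^{-\alpha})$. Adding the final call bounds the total by
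$$C\Lambda^2\ell\Big(\frac m{bh}+\frac m{(bh)^\alpha}+h^{-\alpha}\Big).$$
Since $b\ge k/(2L)$, this is the stated bound. ∎
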